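\documentclass[a4paper,envcountsame]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newcommand{\M}{\mathcal{M}}
\newcommand{\Hy}{\mathcal{H}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Sk}{\mathcal{S}}
\newcommand{\Up}{\mathit{Up}}
\newcommand{\Aup}{\mathcal{A}_{\Up}}
\newcommand{\dom}{\mathrm{dom}}
\newcommand{\lcp}{\mathrm{lcp}}
\newcommand{\eps}{\varepsilon}

\title{Trading Equivalence Queries for Membership Queries when Learning Sequential Transducers with Side Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
In graybox learning of subsequential transducers, the student knows a regular language containing the domain of the target, and looks for a smallest transducer that is correct on this language.
Berthon, Boiret, P\'erez and Raskin showed that $n$ equivalence queries suffice, where $n$ is the size of that transducer. They left open the number of membership queries and of solver calls.
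We show that, over a fixed alphabet and for every fixed $d$, $\lceil n/d\rceil$ equivalence queries and polynomially many membership queries suffice.
Neither bound depends on the lengths of the outputs.
A randomized version runs in polynomial time with a SAT oracle.
We also prove a matching lower bound. Over $k$ input letters, with side information and counterexamples of polynomial size, $E=o(n)$ equivalence queries cost $n^{(1+o(1))(k-1)n/E}$ membership queries.
\end{abstract}

\section{Introduction}

In the model of Angluin~\cite{angluin}, a student identifies a regular language by asking membership and equivalence queries.
A membership query is one experiment on the system being learned.
An equivalence query needs a human expert or a test campaign, so it is natural to ask how few of them are needed.

Berthon, Boiret, P\'erez and Raskin~\cite{bbpr} studied this question for a subsequential function $\tau$ whose domain lies in a known regular language $\Up$.
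A transducer that is only required to be correct on $\Up$ can be much smaller than the canonical transducer of $\tau$.
Their main theorem says that a smallest such transducer, with $n$ states, can be learned with at most $n$ equivalence queries.
Between two of these queries, their algorithm eliminates competing candidates one by one with a string equation solver.
The process is shown to be finite, and the paper closes by asking for tight bounds, or a tradeoff, for membership queries and solver calls.
This is the question we answer.

\subsubsection*{Related work.}
Without side information, subsequential transducers are learnable with polynomially many queries~\cite{vilar}. The method extends to other output monoids, including groups~\cite{aristote}.
For automata, Balc\'azar et al.~\cite{bdgw} and Bshouty et al.~\cite{bghm} showed that polynomially many membership queries can save a logarithmic factor in equivalence queries, and no more.
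All these bounds refer to the canonical machine, whose size is not bounded by any function of $n$.

Guarantees in terms of a smaller machine appear in work on inexperienced teachers~\cite{ln} and serial compositions~\cite{ar}.
The recent learner for minimal separating automata of Laumen, Snel and Vaandrager~\cite{lsv}, which is not told the set of relevant words, has query bounds of the form $2^{O(kn\log n)}$.
Known input languages have also been used for testing~\cite{lb} and learning~\cite{kjr} Mealy machines.
For the problem of~\cite{bbpr}, we know of no earlier improvement on its main theorem.

We borrow several ideas.
Using membership queries to make each counterexample remove most candidates is the refinement of halving~\cite{littlestone} found in~\cite{bghm}.
Sampling candidates with an NP oracle is due to Bshouty et al.~\cite{bcgkt}.
We process counterexamples by binary search~\cite{rs}, and shorten them by comparing successive hypotheses, as in~\cite{svvv}.
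Our lower bound hides secret words as in~\cite{bdgw}. It uses the fact, due to Ishigami and Tani~\cite{it}, that $n$ states can store about $(k-1)n\log n$ readable bits.

\subsubsection*{Contributions.}
Let $k$ be the number of input letters and fix an integer $t\ge1$.
We learn a smallest transducer with $\lceil (k-1)n/t\rceil$ equivalence queries, without knowing $n$.
The number of membership queries is $n^t$ times a polynomial whose degree is an absolute constant (Theorem~\ref{thm:main}).
The choice $t=k-1$ gives the guarantee of~\cite{bbpr}, and $t=d(k-1)$ divides it by $d$.
With randomization, polynomially many SAT calls suffice (Theorem~\ref{thm:sat}).
Conversely, every student with this number of equivalence queries needs $n^{t-o(1)}$ queries (Theorem~\ref{thm:lower}).

Halving does not give the upper bound directly, because there are infinitely many transducers with $n$ states.
Our main step is to extract from each counterexample a constraint on the transition graph alone, even when the error concerns an output.
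It is then enough to count graphs.

The query model is that of~\cite{bbpr}, but the hypotheses have a different form.
The algorithm of~\cite{bbpr} submits products of a small transducer with the automaton for $\Up$.
We submit transducers that are never larger than the canonical one, and minimize relative to $\Up$ once, at the end.

\section{Preliminaries}

A \emph{(subsequential) transducer} $\M=(\Sigma,\Gamma,Q,q_0,w_0,\delta,\delta_F)$ has an initial state $q_0$, an initial output $w_0\in\Gamma^*$, a partial transition function $\delta\colon Q\times\Sigma\to Q\times\Gamma^*$, and a partial final function $\delta_F\colon Q\to\Gamma^*$.
If $u$ has a run ending in a state where $\delta_F$ is defined (a \emph{final} state), then $\M(u)$ is the product of the initial, transition and final outputs along the run.
Otherwise $\M(u)=\bot$.
The size $|\M|$ is the number of states.
We write $\lcp$ for the longest common prefix, and $\log$ for the logarithm in base $2$.

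We view $\Gamma^*$ inside the free group $F$ over $\Gamma$, and put $g\bot=\bot$.
A \emph{group transducer} $\Hy$ is defined in the same way, with outputs in $F$ and a total transition function.
Every transducer becomes one by adding a sink.
The state reached by $u$ is $\Hy[u]$.
A state is \emph{live} if a final state is reachable from it.
If $\Hy[v]=\Hy[w]$, and the words $s,s'$ lead from this state to final states, then cancelling the outputs along $v$ and $w$ gives
\begin{equation}\label{eq:swap}
\Hy(vs)^{-1}\Hy(vs')=\Hy(ws)^{-1}\Hy(ws').
\end{equation}

\paragraph{Active learning.}
The teacher holds a function $\tau$ implemented by a transducer.
A \emph{membership query} on $u$ returns $\tau(u)\in\Gamma^*\cup\{\bot\}$.
An \emph{equivalence query} on a transducer $\G$ succeeds if $\G$ implements $\tau$. Otherwise it returns a \emph{counterexample}, that is, a word $u$ with $\G(u)\ne\tau(u)$.
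As in the algorithm of~\cite{bbpr}, the interaction ends with a successful equivalence query, which is counted.

\paragraph{Side information about the domain.}
The student is given a DFA $\Aup$ whose language $\Up$ contains $\dom(\tau)$.
A \emph{solution} is a transducer whose restriction to $\Up$ is $\tau$.
We fix a smallest solution $\M^*$ and use the following parameters:
\begin{itemize}
\item $k=|\Sigma|$, $m=|\Aup|$ and $n=|\M^*|$;
\item $N$, the size of a smallest transducer implementing $\tau$ itself;
\item $\ell$, the length of the longest output label of $\M^*$;
\item $L\ge2$, a bound on the length of the teacher's counterexamples.
\end{itemize}
The product $\M^*\times\Aup$ implements $\tau$, so $n\le N\le nm$.
The student does not know $n$, $N$, $\ell$ or $L$.
We assume $k\ge2$; a unary alphabet can be padded with an unused letter.

\begin{example}\label{ex:outputs}
Suppose the student has seen $\tau(ab)=0^h1$.
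Each of the one-state transducers with loops $a|0^i$ and $b|0^{h-i}1$ explains this observation, and no two of them agree on $ba$.
So the number of competing candidates cannot be bounded in terms of $n$ and $k$.
However, all of these have the same transition graph.
\end{example}

\section{Learning transducers with few equivalence queries}\label{sec:algo}

The student maintains a group transducer $\Hy$, called the \emph{hypothesis}, and a list of constraints on the transition graph of $\M^*$.
The constraints determine where $\Hy$ is tested before it is sent to the teacher.

\begin{definition}[Skeleton]
A \emph{skeleton} $\sigma$ is a partial deterministic transition graph over $\Sigma$, with an initial state from which all states are reachable, taken up to isomorphism.
It has no outputs and no final states.
We write $\sigma(u)$ for the state reached by $u$, with the extra value $0$ if $u$ has no run.
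The set of skeletons with at most $r$ states is $\Sk_r$, and $\sigma^*\in\Sk_n$ is the skeleton of $\M^*$.
\end{definition}

For each live state $p$ of $\Hy$, fix a shortest word $s_p$ leading from $p$ to a final state.
For other states let $s_p=\eps$.
Put $\widehat w=w\,s_{\Hy[w]}$.

\begin{definition}[Test, colour, cover]
A word $w$ \emph{passes its test} if $\Hy$ and $\tau$ agree on $w$, on $\widehat w$, and on $\widehat{wa}$ for every $a\in\Sigma$.
The \emph{colour} of $w$ consists of $\Hy[w]$ and the truth value of $w\in\Up$.
A set $W$ \emph{covers $v$ in $\sigma$} if some $w\in W$ has the colour of $v$ and satisfies $\sigma(w)=\sigma(v)$.
\end{definition}

A test takes at most $k+2$ membership queries.
A \emph{constraint} is a pair $(v,Z)$ of a word and a finite set of words.
A skeleton $\sigma$ satisfies it if $\sigma(v)\neq\sigma(w)$ for all $w\in Z$.
We denote by $V_r$ the set of skeletons in $\Sk_r$ that satisfy all constraints recorded so far.

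\paragraph{Stages.}
Stage $j$ is the part of the run that ends with the $j$-th equivalence query.
As $n$ is unknown, each stage works on several possible sizes $r$.
Given an integer $t\ge1$, put
\[
c=\frac{t}{k-1},\quad C=2^{13},\quad D(r)=\Big\lceil\frac rc\Big\rceil,\quad
q_j=(C\lceil cj\rceil)^t,\quad \Lambda_r=3(rm+1)^2 .
\]
Size $r\ge1$ is \emph{active} in stage $j$ if $D(r)/\log(4r)\le j\le D(r)$.
In that case $r\le cj\log(4r)$, so each stage has finitely many active sizes.

\paragraph{Learning algorithm.}
Algorithm~\ref{alg:main} uses five subprocedures, specified in Section~\ref{sec:sub}.
Refine updates the hypothesis with a counterexample.
Realize turns $\Hy$ into an ordinary transducer or refutes it.
Cover chooses the words to test.
Locate extracts a constraint from a counterexample.
Minimize computes a smallest solution once $\tau$ is known.
During an iteration, the variable $\Hy$ keeps the value given in line~\ref{l:freeze}, and tests and colours refer to that value.

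\begin{algorithm}
\caption{SkeletonLearner($\Aup,t$)}\label{alg:main}
\begin{algorithmic}[1]
\State Build the first hypothesis; let $j:=1$; start with no constraints
\While{True}
  \State $\Hy:=$ the current hypothesis\label{l:freeze}
  \If{Realize($\Hy$) returns a counterexample $u$} Refine($u$)
  \Else
    \State $\G:=$ the transducer returned by Realize($\Hy$)
    \State $W:=\{\eps\}\cup\bigcup_{r\text{ active in stage }j}\text{Cover}(\Hy,r,q_j)$
    \If{testing the words of $W$ reveals a counterexample $u$} Refine($u$)
    \ElsIf{the equivalence query on $\G$ succeeds} \Return Minimize($\G$)
    \Else
      \State $v:=\text{Locate}(\Hy,u)$, where $u$ is the teacher's counterexample
      \State Record the constraint $(v,\{w\in W\mid w\text{ has the colour of }v\})$
      \State $j:=j+1$
    \EndIf
  \EndIf
\EndWhile
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $t\ge1$ be an integer and $\nu=n+\lceil t/(k-1)\rceil$.
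Algorithm~\ref{alg:main} is deterministic and returns a solution with $n$ states.
It makes at most $\lceil (k-1)n/t\rceil$ equivalence queries and
\[
O\big(kN^2(C\nu)^{t+3}+N\log(mL)\big)
\]
membership queries, where the implied constant is absolute.
Every transducer it submits has at most $N$ states and a domain contained in $\Up$.
\end{theorem}

\begin{proof}[Sketch]
An equivalence query is made only when all words of $W$ pass their tests.
If it fails, Locate finds a short word $v$ that $W$ does not cover in $\sigma^*$.
But $W$ covers each short word in all but a fraction $1/q_j$ of the remaining skeletons of each active size.
So, whenever $n$ is active, $V_n$ shrinks by a factor $q_j$ and still contains $\sigma^*$.
By the end of stage $D(n)$ the product of these factors exceeds $|\Sk_n|$.
The full proof is in Appendix~\ref{app:main}.\qed
\end{proof}

\begin{corollary}
For fixed integers $k\ge2$ and $d\ge1$, a smallest solution can be learned with $\lceil n/d\rceil$ equivalence queries and $O(N^2n^{d(k-1)+3}+N\log(mL))$ membership queries.
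\end{corollary}

\section{Skeletons to exploit a counterexample}\label{sec:sub}

We now specify the subprocedures. The proofs are in the appendix.

\paragraph{Refine and Realize.}
An observation table for transducers usually estimates longest common prefixes of outputs, and has to revise these estimates.
Over the free group no such estimate is needed.

\begin{lemma}\label{lem:refine}
The student can maintain a hypothesis with at most $N+1$ states, at most $N$ of them live, such that Refine can be called at most $2N$ times with a counterexample to the current hypothesis.
If these counterexamples have length at most $\lambda\ge2$, the total number of membership queries is $O(kN^2+N\log\lambda)$.
\end{lemma}

The teacher only accepts ordinary transducers, so inverse letters must be removed.
The shortest word on which $\Hy$ leaves $\Gamma^*$ can have a length that depends on $\ell$.
The next lemma avoids looking for that word.

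\begin{lemma}\label{lem:realize}
With at most $n+1$ membership queries, Realize($\Hy$) returns either a counterexample to $\Hy$ of length at most $(n+m+2)N$, or a transducer equivalent to $\Hy$ with at most $N$ states and a domain contained in $\Up$.
\end{lemma}

\paragraph{Locate.}
The following lemma is the reason why outputs never have to be counted.
It traces an error of $\Hy$ to a pair made of a colour and a value of $\sigma^*$, such that \emph{every} word with this pair exposes an error.

\begin{lemma}\label{lem:locate}
Suppose that $\eps$ passes its test and that $u$ is a counterexample to the current hypothesis $\Hy$.
Then Locate($\Hy,u$) returns a word $v$ with $|v|\le3(N+1)^2$ such that every word $w$ with the colour of $v$ and with $\sigma^*(w)=\sigma^*(v)$ fails its test.

It calls Refine at least once, each time on $u$ or on a word of length less than $2(N+1)^2$.
Outside Refine it makes $O(\log(N+1))$ membership queries, plus at most one for each call.
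\end{lemma}

\paragraph{Cover.}
We choose $W$ greedily.
We do not require it to cover all words in any single skeleton, only to cover each word in most skeletons.

\begin{lemma}\label{lem:cover}
Without any query, Cover($\Hy,r,q$) returns a set $W_r$ of at most $4|\Hy|(r+1)q$ words, each of length at most $\Lambda_r$, with the following property.
For every $v$ with $|v|\le\Lambda_r$, there are at most $|V_r|/q$ skeletons of $V_r$ in which $W_r$ does not cover $v$.
\end{lemma}

The values $q_j$ are chosen so that every size is exhausted in time.

\begin{lemma}\label{lem:count}
For every $r\ge1$, the product of the $q_j$ over all $j$ for which $r$ is active is greater than $|\Sk_r|$.
\end{lemma}

\paragraph{Minimize.}
Once $\tau$ is known, the teacher is no longer needed.

\begin{lemma}\label{lem:min}
Given $\Aup$ and a transducer $\G$ implementing $\tau$, a solution with $n$ states can be computed in polynomial time with a SAT oracle.
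\end{lemma}

\section{Encoding into SAT}

Refine, Realize and Locate run in polynomial time.
Only Cover handles an exponentially large object, namely $V_r$.
Membership in $V_r$ can be checked in polynomial time, so we can run Cover on a random sample of $V_r$ instead.
Each greedy step then asks for a short word that is uncovered in many of the sampled skeletons, which is an NP search problem.

\begin{theorem}\label{thm:sat}
Let $0<\eta<1$.
Algorithm~\ref{alg:main} has a randomized implementation with a SAT oracle that always returns a solution with $n$ states.
With probability at least $1-\eta$, it meets the query bounds of Theorem~\ref{thm:main} and runs in time polynomial in $(C\nu)^t$, $k$, $m$, $\ell$, $L$, $\log|\Gamma|$ and $\log(1/\eta)$.
\end{theorem}

\paragraph{Note on complexity.}
For fixed $t$, both the number and the size of the solver calls are polynomial.
Output words occur only in the calls made by Minimize.

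\section{A matching lower bound}

The exponent in Theorem~\ref{thm:main} is optimal up to an additive constant, even when all outputs are empty.
We store about $(k-1)n\log n$ bits in the transitions of the target and split them into $E$ blocks.
The language $\Up$ only allows the student to guess a whole block at once.
Each counterexample reveals at most one block, so some block has to be found by search.

\begin{theorem}\label{thm:lower}
There is a function $\theta(n)=O(\log\log n/\log n)$ such that the following holds for all large $n$, all $k\ge2$ and all $1\le E\le(k-1)n$.
There are a finite language $\Up$ and a family of targets, each with a solution of size at most $n$, for which $m$, $N$ and the lengths of the words of $\Up$ are $O(kn\log^2n)$.
If a randomized student learns every target of the family from every teacher with probability at least $1/2$, using at most $E$ equivalence queries and $Q$ membership queries, then
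\[
Q+E\ \ge\ \tfrac16\, n^{(1-\theta(n))(k-1)n/E}.
\]
No limit is placed on its running time or on the size of its hypotheses.
\end{theorem}

For fixed $k$ and $t\ge2$, and $E=\lceil(k-1)n/t\rceil$, the optimal $Q$ on these instances is therefore between $n^{t-o(1)}$ and $n^{t+5+o(1)}$.
The case $E=n$ shows that the guarantee of~\cite{bbpr} already forces an exponent linear in $k$.
For sublinear $E$ the exponents agree asymptotically.

\begin{corollary}\label{cor:tight}
Fix $k\ge2$ and let $1\le E=o(n)$.
When $m$ and $\log L$ are polynomial in $n$, $E$ equivalence queries and $n^{(1+o(1))(k-1)n/E}$ membership queries suffice for all targets with a solution of size at most $n$.
On the instances of Theorem~\ref{thm:lower}, $n^{(1-o(1))(k-1)n/E}$ membership queries are necessary.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} with $t=\lceil(k-1)n/E\rceil$, so that $t\to\infty$ and $\nu\le2n$.
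In Theorem~\ref{thm:lower} the right-hand side is superpolynomial, so the term $E$ is negligible.\qed
\end{proof}

\section{Conclusion}

Over a fixed alphabet, polynomially many membership queries reduce the number of equivalence queries to any constant fraction of $n$, but not to $o(n)$.
The rate of exchange is set by the number of transition graphs and does not depend on the outputs.
Two questions remain.
(1) We have not determined the polynomial factor in Theorem~\ref{thm:main}, and in particular how it must depend on $N$.
(2) Side information that restricts $\Sigma^*\times\Gamma^*$, also proposed in~\cite{bbpr}, is not covered here, since the domain would then depend on the outputs.

\clearpage
\appendix
\begin{center}{\Large Appendix}\end{center}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
\emph{Termination.}
Every iteration that does not return calls Refine, directly or through Locate.
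By Lemma~\ref{lem:refine} there are at most $2N+1$ iterations.
The result is a smallest solution by Lemma~\ref{lem:min}.
The claim about submitted transducers is part of Lemma~\ref{lem:realize}.

\emph{Equivalence queries.}
Suppose the query of stage $j$ fails.
At that point every word of $W$, including $\eps$, has passed its test.
Let $v$ be the word returned by Locate.
A skeleton satisfies the new constraint exactly when $W$ does not cover $v$ in it.
By Lemma~\ref{lem:locate}, $\sigma^*$ does so.
Hence $\sigma^*\in V_n$ at all times.

Since $N\le nm$, we have $|v|\le\Lambda_n$.
If $n$ is active in stage $j$, then $W$ contains the set returned by Cover($\Hy,n,q_j$).
By Lemma~\ref{lem:cover}, the new constraint divides $|V_n|$ by at least $q_j$.
If the first $D(n)$ queries all failed, Lemma~\ref{lem:count} would give $|V_n|<1$, a contradiction.
So there are at most $D(n)=\lceil(k-1)n/t\rceil$ equivalence queries.

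\emph{Membership queries.}
For $j\le D(n)$ we have $cj<n+c$, so $\lceil cj\rceil\le\nu$ and $q_j\le(C\nu)^t$.
An active size satisfies $r\le\nu\log(4r)$, and so is at most some $R=O(\nu\log\nu)$.
By Lemma~\ref{lem:cover},
\[
|W|\le 1+\sum_{r\le R}4(N+1)(r+1)(C\nu)^t=O\big(N(C\nu)^{t+3}\big).
\]
With $k+2$ queries per test and at most $2N+1$ iterations, the tests cost $O(kN^2(C\nu)^{t+3})$ queries.
Outside Refine, the calls to Realize and Locate cost $O(N^2)$ in total.
Every word passed to Refine has length at most
\[
\lambda=\max\{L,\ \Lambda_R+N+1,\ (n+m+2)N,\ 2(N+1)^2\},
\]
and $\log\lambda=O(\log(\nu mL))$.
Adding the cost from Lemma~\ref{lem:refine} gives the bound.\qed
\end{proof}

\section{Proof of Lemma~\ref{lem:refine}}

\begin{proof}
We use the method of~\cite{rs} with outputs in $F$.
For a set $S$ of words, write $u\approx_Sv$ if there is $g\in F$ such that $\tau(ux)=g\,\tau(vx)$ for all $x\in S$.
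This is an equivalence relation.
Call $v$ \emph{blank} if $\tau(vx)=\bot$ for all $x\in S$.
If $v$ is not blank then $g$ is unique. If it is blank we choose $g=\eps$.

Start with $P=S=\{\eps\}$, and keep the values of $\tau$ on $(P\cup P\Sigma)S$.
To \emph{close} the table, add words of $P\Sigma$ to $P$, one at a time, as long as one of them is equivalent to no word of $P$.
The words of $P$ stay pairwise inequivalent.
The hypothesis of a closed table has states $P$, initial state $\eps$, initial output $\eps$, and final output $\tau(p)$ at $p$ when this is defined.
It has the transition $p\xrightarrow{a|g}p'$ when $pa\approx_Sp'$ with factor $g$.

Consider a transducer with $N$ states that implements $\tau$.
Words reaching the same state of it are equivalent, and so are words without a run.
Hence $|P|\le N+1$.
If $|P|=N+1$, then some $p\in P$ has no run.
This $p$ is blank, and it is a non-final sink of the hypothesis.
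So at most $N$ states are live, and the quantity
\[
\Phi=|P|+|\{p\in P\mid p\text{ is not blank}\}|
\]
lies between $1$ and $2N+1$. It never decreases.

Let $u=a_1\cdots a_h$ be a counterexample, with run $p_0\xrightarrow{a_1|g_1}\cdots\xrightarrow{a_h|g_h}p_h$ in $\Hy$.
Put $f(i)=g_1\cdots g_i\,\tau(p_ia_{i+1}\cdots a_h)$.
Then $f(0)=\tau(u)\ne\Hy(u)=f(h)$.
By binary search, Refine finds $i$ with $f(i-1)\ne f(i)$.
For $x=a_{i+1}\cdots a_h$ this means
\[
\tau(p_{i-1}a_ix)\ne g_i\,\tau(p_ix).
\]
Refine adds $x$ to $S$ and closes the table.

We check that $\Phi$ increases.
Before the call, $p_i$ was the only word of $P$ equivalent to $p_{i-1}a_i$.
If $p_i$ was not blank, the uniqueness of $g_i$ shows that these two words are now inequivalent, so $P$ grows.
If $p_i$ was blank and $\tau(p_ix)=\bot$, then $\tau(p_{i-1}a_ix)\ne\bot$, and again $P$ grows.
In the remaining case $p_i$ stops being blank.

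So there are at most $2N$ calls, and $|S|\le2N+1$.
The table costs $O(kN^2)$ queries, and each binary search costs $O(\log\lambda)$.\qed
\end{proof}

\section{Proof of Lemma~\ref{lem:realize}}

We first record how a group element acts on a set of words.

\begin{lemma}\label{lem:lcp}
Let $\gamma\in F$ and let $X\subseteq\Gamma^*$ be nonempty.
Then $\gamma X\subseteq\Gamma^*$ if and only if $\gamma\,\lcp(X)\in\Gamma^*$.
In that case $\lcp(\gamma X)=\gamma\,\lcp(X)$.
\end{lemma}

\begin{proof}
If no $y\in\Gamma^*$ has $\gamma y\in\Gamma^*$, both conditions fail.
Otherwise let $\gamma y=z$ with $y,z\in\Gamma^*$.
Write $z=\alpha y'$ and $y=\beta y'$, where $y'$ is their longest common suffix.
Then $\alpha\beta^{-1}$ is the reduced form of $\gamma$, so $\alpha$ and $\beta$ depend only on $\gamma$.
Thus $\{y\in\Gamma^*\mid\gamma y\in\Gamma^*\}=\beta\Gamma^*$, and on this set $\gamma$ replaces the prefix $\beta$ by $\alpha$.
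Both claims follow.\qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:realize}]
Keep only the $h\le N$ reachable live states of $\Hy$.
If there are none, return a one-state transducer with empty domain.
If $\Hy$ accepts a word outside $\Up$, return a shortest one, which has length at most $h(m+1)$.
Otherwise, for each state $p$ fix a shortest access word $\alpha_p$.
Let $o_p$ be the output produced along $\alpha_p$, including the initial output.
The \emph{weight} of an element of $F$ is the sum of its exponents.

\emph{Step 1: negative cycles.}
Look for a simple cycle whose output has negative weight.
Suppose there is one, at state $p$ and with input $y$.
Query $u_i=\alpha_py^is_p$ for $i=0,1,\dots$ until a counterexample appears, and return it.
This happens for some $i\le n$.
Indeed, if $\tau$ and $\Hy$ agreed on $u_0,\dots,u_n$, these words would lie in $\dom(\tau)$ and the lengths $|\tau(u_i)|$ would strictly decrease.
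But two prefixes $\alpha_py^i$ and $\alpha_py^{i'}$ with $i<i'\le n$ would reach the same state of $\M^*$, which gives $|\tau(u_{i'})|\ge|\tau(u_i)|$.
The word returned has length at most $(n+2)h$.

From now on, every closed path has nonnegative weight.

\emph{Step 2: short continuations.}
Let $X_p^d=\{\Hy(\alpha_px)\mid |x|\le d\}\setminus\{\bot\}$.
For a transition $e\colon p\xrightarrow{a|g}p'$ put $\gamma_e=o_p\,g\,o_{p'}^{-1}$, so that $\Hy(\alpha_pax)=\gamma_e\Hy(\alpha_{p'}x)$.
Then
\begin{equation}\label{eq:rec}
X_p^{d+1}=X_p^0\cup\bigcup_{e\colon p\to p'}\gamma_eX_{p'}^d .
\end{equation}
For $d=0,\dots,2h$ we check that $X_p^d\subseteq\Gamma^*$ for all $p$.
For each nonempty $X_p^d$ we also keep at most two continuations $x$ whose outputs have the same lcp as $X_p^d$.
The case $d=0$ is immediate.

To pass from $d$ to $d+1$ at $p$, consider the following continuations: $\eps$ if $p$ is final, and $ax$ for each transition $p\xrightarrow{a|g}p'$ and each $x$ kept at $p'$.
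If one of them, say $x'$, has $\Hy(\alpha_px')\notin\Gamma^*$, return $\alpha_px'$. It is a counterexample of length less than $3h$.
Otherwise, apply Lemma~\ref{lem:lcp} to the outputs kept at $p'$ and then to $X_{p'}^d$.
By~\eqref{eq:rec}, we get $X_p^{d+1}\subseteq\Gamma^*$, and this set has the same lcp as the outputs of the continuations considered.
Keep those with the lexicographically least and greatest outputs.

\emph{Step 3: the prefixes are stable.}
Suppose Step 2 found no counterexample.
The set $X_p^{2h-1}$ is nonempty because $p$ is live. Let $\pi_p$ be its lcp.
We claim that $\pi_p=\lcp(X_p^{2h})$.

Let $x$ be accepted from $p$, with $|x|=2h$.
Each half of its run contains a nonempty loop.
For $i,i'\in\{0,1\}$, let $z_{ii'}$ be the output on $\alpha_px$ when the first loop is taken $i$ times and the second $i'$ times.
All four outputs lie in $\Gamma^*$, and $z_{00},z_{01},z_{10}$ begin with $\pi_p$.
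We have $z_{10}=\gamma z_{00}$ and $z_{11}=\gamma z_{01}$, where $\gamma$ is a conjugate of the output of the first loop and so has nonnegative weight.
By Lemma~\ref{lem:lcp},
\[
|\lcp(z_{10},z_{11})|=|\gamma\,\lcp(z_{00},z_{01})|\ge|\pi_p| .
\]
Since $z_{10}$ begins with $\pi_p$, so does $z_{11}=\Hy(\alpha_px)$. This proves the claim.

\emph{Step 4: removing inverses.}
We push outputs towards the initial state, as in the usual normal form~\cite{choffrut}.
For a transition $e\colon p\to p'$ we have $\gamma_eX_{p'}^{2h-1}\subseteq X_p^{2h}$.
By Lemma~\ref{lem:lcp} and Step 3, $\gamma_e\pi_{p'}$ is a word that begins with $\pi_p$.
Give $e$ the output $\pi_p^{-1}\gamma_e\pi_{p'}\in\Gamma^*$.
Give each final state $p$ the final output $\pi_p^{-1}\Hy(\alpha_p)\in\Gamma^*$.
Take $\pi_{p_0}$ as initial output, where $p_0$ is the initial state.
If $u$ has the accepting run $e_1\cdots e_i$ ending in $p$, the new outputs multiply to $\gamma_{e_1}\cdots\gamma_{e_i}\Hy(\alpha_p)=\Hy(u)$.
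Return this transducer.\qed
\end{proof}

\section{Proof of Lemma~\ref{lem:locate}}

We need a standard small model property, which we prove for group outputs.

\begin{lemma}\label{lem:diff}
Equivalence of two group transducers $\Hy,\Hy'$ can be decided in polynomial time.
If they differ, the procedure finds a word of length less than $2|\Hy||\Hy'|$ on which they do.
\end{lemma}

\begin{proof}
Fix a shortest access word for each reachable state of the product graph.
If such a state is final in exactly one component, return its access word.
Otherwise, regard $\Hy$ and $\Hy'$ as two labellings of the product graph with the same final states, and define $\widehat w$ in this graph.
Compare them on $\widehat w$ and $\widehat{wa}$, for all chosen access words $w$ and all letters $a$.
These words satisfy the length bound.

Suppose all comparisons agree, and let $u$ be accepted.
We show by induction that $\Hy(\widehat y)=\Hy'(\widehat y)$ for every prefix $y$ of $u$.
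The case $y=\eps$ was compared.
Let $ya$ be a prefix of $u$, and let $w$ be the access word of the state reached by $y$.
By~\eqref{eq:swap},
\[
\Hy(\widehat{ya})=\Hy(\widehat y)\,\Hy(\widehat w)^{-1}\,\Hy(\widehat{wa}),
\]
and likewise for $\Hy'$. The right-hand sides are equal.
As $\widehat u=u$, the two transducers agree on $u$.\qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:locate}]
\emph{Shortening.}
Query $u$, and repeat the following, where $\Hy'$ denotes the current hypothesis.
If $\Hy'(u)\ne\tau(u)$, call Refine($u$).
Otherwise $\Hy$ and $\Hy'$ differ on $u$, and Lemma~\ref{lem:diff} gives a word $x$ with $|x|<2(N+1)^2$ on which they differ.
Query $x$.
If $\Hy(x)\ne\tau(x)$, stop.
If not, $x$ is a counterexample to $\Hy'$, and we call Refine($x$).
The first round calls Refine, since then $\Hy'=\Hy$.
By Lemma~\ref{lem:refine} the loop stops, and it yields a short counterexample $x$ to $\Hy$.

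\emph{Choosing $v$.}
Call a word a \emph{domain error} if exactly one of $\Hy$ and $\tau$ is defined on it.
If $x$ is a domain error, return $v=x$.
Otherwise both are defined on $x$.
Then $\widehat x=x$, and $\Hy(\widehat y)\ne\bot$ for every prefix $y$ of $x$.
Now $\Hy$ and $\tau$ agree on $\widehat\eps$ and disagree on $\widehat x$.
Binary search finds consecutive prefixes $y$ and $ya$ of $x$ with
\[
\Hy(\widehat y)=\tau(\widehat y)\qquad\text{and}\qquad\Hy(\widehat{ya})\ne\tau(\widehat{ya}).
\]
If $\widehat{ya}$ is a domain error, return $v=\widehat{ya}$. Otherwise return $v=y$.
In all cases $|v|\le|x|+N\le3(N+1)^2$.

\emph{Correctness.}
Let $w$ have the colour of $v$, with $\sigma^*(w)=\sigma^*(v)$.
Suppose first that $v$ was returned as a domain error.
Whether $\Hy$ is defined on a word depends only on its colour.
Whether $\tau$ is defined on it depends only on its membership in $\Up$ and its value under $\sigma^*$.
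So $w$ is a domain error too, and fails its test.

In the last case, write $\widehat v=vs$ and $\widehat{va}=vs'$.
As $\Hy[w]=\Hy[v]$, we have $\widehat w=ws$ and $\widehat{wa}=ws'$.
Suppose that $w$ passes its test.
Then $\tau$ is defined on all of $vs,vs',ws,ws'$, and so coincides with $\M^*$ on them.
Using~\eqref{eq:swap} for $\M^*$, then the test of $w$, then~\eqref{eq:swap} for $\Hy$, we get
\begin{align*}
\tau(vs)^{-1}\tau(vs')&=\tau(ws)^{-1}\tau(ws')\\
&=\Hy(ws)^{-1}\Hy(ws')=\Hy(vs)^{-1}\Hy(vs').
\end{align*}
Since $\tau(vs)=\Hy(vs)$, it follows that $\tau(vs')=\Hy(vs')$.
This contradicts the choice of $y$ and $a$.\qed
\end{proof}

\section{Covering and counting skeletons}

\begin{proof}[of Lemma~\ref{lem:cover}]
Start with $W_r=\emptyset$.
While some $v$ with $|v|\le\Lambda_r$ is uncovered in more than $|V_r|/q$ skeletons of $V_r$, add it to $W_r$.
Consider the number of distinct triples $(\sigma,\text{colour of }w,\sigma(w))$ with $\sigma\in V_r$ and $w\in W_r$.
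It is at most $2|\Hy|(r+1)|V_r|$, and each step increases it by more than $|V_r|/q$.
So there are at most $2|\Hy|(r+1)q$ steps.
The spare factor $2$ in the statement is used in Appendix~\ref{app:sat}.\qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:count}]
There are $(s+1)^{ks}$ partial transition functions on $\{1,\dots,s\}$.
A skeleton with $s$ states has no nontrivial automorphism, so it occurs $(s-1)!$ times among them with initial state $1$.
Since $(s+1)^s/s!=\prod_{i\le s}(1+1/i)^i\le e^s$, we obtain
\[
|\Sk_r|\le\sum_{s=1}^r s\,e^s(s+1)^{(k-1)s}\le r^2e^r(2r)^{(k-1)r}\le(15r)^{(k-1)r}.
\]
The last step uses $r^2\le e^r$, $2e^2<15$ and $k\ge2$.

Let $D=D(r)$. As $cD\ge r$,
\[
\prod_{j=1}^D\lceil cj\rceil\ge c^DD!\ge(r/e)^D.
\]
The indices $j\le D$ for which $r$ is not active satisfy $j<D/\log(4r)\le D/2$.
Each of them has $j\le D-1$, hence $\lceil cj\rceil\le r$.
Together they contribute at most $r^{D/\log(4r)}\le2^D$ to the product above.
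At least $D/2$ indices are active.
Since $\sqrt C/(2e)>16$ and $tD\ge(k-1)r$,
\[
\prod_{j\text{ active}}q_j\ \ge\ \Big(\frac{\sqrt C\,r}{2e}\Big)^{tD}\ \ge\ (16r)^{(k-1)r}\ >\ |\Sk_r| .
\]
This is the claimed inequality.\qed
\end{proof}

\section{Effective computation with a SAT oracle}\label{app:sat}

\begin{proof}[of Lemma~\ref{lem:min}]
Let $\ell'$ bound the length of the labels of $\G$.
If a label of $\M^*$ is used by no word of $\dom(\tau)$, it can be replaced by $\eps$.
If it is used by such a word, then removing loops in $\M^*\times\Aup$ before and after that use gives one of length less than $2nm$.
The label is a factor of the output of this word, so its length is at most $(2nm+1)\ell'$.

For $r=1,2,\dots$, search for a transducer with $r$ states and labels of length at most $(2rm+1)\ell'$ whose product with $\Aup$ is equivalent to $\G$.
By Lemma~\ref{lem:diff} this is an NP search problem.
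It first succeeds at $r=n$.\qed
\end{proof}

We use the following theorem of Bellare, Goldreich and Petrank~\cite{bgp}.
For every NP relation there is a probabilistic polynomial-time algorithm with an NP oracle that, on any instance having a witness, outputs a witness with at least a positive constant probability, and otherwise reports failure.
Conditioned on success, the witness is uniformly distributed.

\begin{proof}[of Theorem~\ref{thm:sat}]
Encode a skeleton by its transition table under the breadth-first numbering of its states.
This encoding is unique, and membership in $V_r$ can be checked in time polynomial in $k$, $r$ and the size of the constraints.

We implement Cover($\Hy,r,q$) in the $i$-th iteration of Algorithm~\ref{alg:main} as follows.
If the oracle reports that $V_r$ is empty, return $\emptyset$.
Otherwise put $\eta_i=\eta2^{-i}$, $K=4|\Hy|(r+1)q$ and
\[
z=\big\lceil 8q\big((\Lambda_r+1)(K+1)\ln k+\ln(2/\eta_i)\big)\big\rceil .
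\]
Draw $z$ independent uniform elements of $V_r$.
Allowing $O(\log(2z/\eta_i))$ attempts for each, all draws succeed with probability at least $1-\eta_i/2$.
If one does not, return $\emptyset$.

Start with $W_r=\emptyset$.
While the oracle finds a word of length at most $\Lambda_r$ that is uncovered in more than $z/(2q)$ of the draws, add it to $W_r$.
The counting argument of Lemma~\ref{lem:cover}, applied to the list of draws, bounds the number of steps by $K$.

There are at most $k^{(\Lambda_r+1)(K+1)}$ pairs $(W',v)$ in which $|W'|\le K$ and all words have length at most $\Lambda_r$.
Fix such a pair, and suppose that $W'$ leaves $v$ uncovered in more than $|V_r|/q$ skeletons of $V_r$.
By the Chernoff bound, the probability that this happens in at most $z/(2q)$ of the draws is at most $e^{-z/(8q)}$.
By a union bound, the probability that this occurs for some such pair is at most $\eta_i/2$.
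So, whatever happened earlier in the run, $W_r$ satisfies Lemma~\ref{lem:cover} with probability at least $1-\eta_i$.

Termination and correctness of Algorithm~\ref{alg:main} do not depend on the sets returned by Cover.
Appendix~\ref{app:main} uses their size, which is always within the bound, and uses the covering property only for $r=n$.
That property holds in all iterations with probability at least $1-\sum_i\eta_i\ge1-\eta$.

In that event $j\le D(n)$ and $i\le2N+1$ throughout.
All samples, constraints and queried words then have polynomial size.
So do the answers and the labels of $\Hy$ and $\G$, because $|\tau(x)|\le(|x|+2)\ell$.
The procedures given above for Refine, Realize and Locate take polynomial time on such inputs, and Lemma~\ref{lem:min} covers the last step.\qed
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
Let $0,1$ be two letters of $\Sigma$.
Put $b=\lfloor\log(n/\log n)\rfloor-1$ and $s=n-2^{b+1}$, so that $s\ge n(1-1/\log n)$.

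\emph{The targets.}
The first $s$ words of $\Sigma^*$ in length-lexicographic order form a tree.
An \emph{address} is a word outside the tree whose longest proper prefix is inside it.
There are $(k-1)s+1$ addresses.
They have length $O(\log n)$, and none is a prefix of another.
A \emph{position} is a pair $(\alpha,i)$ of an address and an index $1\le i\le b$.
The number of positions is
\[
T=((k-1)s+1)\,b\ \ge\ (1-\theta(n))(k-1)n\log n
\]
for some $\theta(n)=O(\log\log n/\log n)$ independent of $k$.

Let $y$ assign a bit to each position.
We define a transducer $\M_y$ whose outputs are all empty.
Its states are the tree nodes, a state $d_z$ for each nonempty bit string $z$ of length at most $b$, and two states $e_0,e_1$.
This makes $s+2^{b+1}=n$ states.
The root is initial and is the only final state.
Inside the tree, transitions follow its edges.
The last letter of an address $\alpha$ leads to $d_z$ with $z=y(\alpha,1)\cdots y(\alpha,b)$.
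For each bit $x$, the other transitions are
\[
d_{xz}\xrightarrow{0}d_z\ \ (z\ne\eps),\qquad d_{xz}\xrightarrow{1}e_x,\qquad e_x\xrightarrow{x}\text{root}.
\]
The \emph{probe} $\alpha0^{i-1}1x$ leads from the root back to the root if $y(\alpha,i)=x$, and has no run otherwise.

\emph{The upper bound on the domain.}
Let $\beta=\lfloor T/E\rfloor$, which is positive for large $n$.
Choose $E$ disjoint lists of $\beta$ positions, called \emph{blocks}, and fix all other bits to $0$.
Let $y_j\in\{0,1\}^\beta$ be the content of block $j$.
For $x\in\{0,1\}^\beta$, let $w_{j,x}$ be the concatenation of the probes that compare block $j$ with $x$.
Let $\Up$ consist of all the words $w_{j,x}$.
The target $\tau_y$ is the restriction of $\M_y$ to $\Up$.
Its domain is $\{w_{j,y_j}\mid 1\le j\le E\}$.

The words of one block are accepted by a chain of $O(\beta\log n)$ states, with two parallel edges at the last letter of each probe.
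The chains begin with words $\alpha0^{i-1}1$, none of which is a prefix of another.
Merging their common prefixes gives an acyclic DFA for $\Up$ with $O(T\log n)=O(kn\log^2n)$ states.
Keeping one edge of each parallel pair gives a DFA for $\dom(\tau_y)$.
This proves the bounds on $m$, $N$ and the word lengths.

\emph{The teacher.}
Choose $y_1,\dots,y_E$ independently and uniformly.
If the $j$-th equivalence query is wrong on some word $w_{j,x}$, the teacher returns the first such word.
Otherwise it gives any valid answer.
Block $j$ is \emph{open} until this query has been answered, and at that moment we add $y_j$ to the history of the run.

Fix the student's random choices, and stop the run before it exceeds either budget.
A \emph{hit} is a membership query on $w_{j,y_j}$ while block $j$ is open, or a $j$-th equivalence query that is correct on all the words $w_{j,x}$.
Every successful run contains a hit.

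Assume first that $Q<2^\beta$.
Before the first hit, the history is determined by the contents of the closed blocks and by the fact that all membership queries to open blocks have missed.
Conditioned on such a history, the content of each open block is therefore uniform on a set of at least $2^\beta-Q$ values.
The next query is a hit for at most one value of one open block.
So the probability of a hit is at most $(Q+E)/(2^\beta-Q)$.

Averaging over the student's random choices, this bound is at least $1/2$, which gives $3Q+2E\ge2^\beta$.
The same inequality is clear if $Q\ge2^\beta$.
As $2^\beta\ge2^{T/E}/2$, we conclude that $Q+E\ge2^{T/E}/6$, and the estimate on $T$ gives the theorem.\qed
\end{proof}

\end{document}
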